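# Logistic Bandits at Every Horizon: Sharp Regret on the Ball and κ-Free Regret on Symmetric Arm-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abeille, Faury and Calauzènes (2021) split the regret of Logistic Bandits into a permanent term $\tilde O(d\sqrt{T/\kappa_\star})$ and a transitory term that can be exponential in the norm $s$ of the parameter. Their lower-bound applies only when $T\ge d^2\kappa_\star$. We determine the minimax regret on the unit ball for every dimension $d\ge2$, horizon and norm. The characterization holds up to universal constant factors and an additive $O(\min\{d,\log eS\})$, where $S$ is a known bound on $s$. It has three regimes, and one algorithm attains it without knowing $s$ or $T$. For $s\geq 1$ the transitory cost peaks at order $d^2/s$, so non-linearity makes even the transitory phase cheaper. We also strengthen the general upper-bound. On any sequence of centrally symmetric arm-sets, possibly finite and adversarial, the regret is $\tilde O(d\sqrt{T/\kappa_\star}+d^2)$, with only logarithmic dependence on $S$.

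## 1 INTRODUCTION

**Motivation.** In a Logistic Bandit the rewards are binary and their log-odds are linear in the action. The model is the standard test case for how a non-linear reward changes the price of exploration.

**The Transitory Regime.** Abeille et al. (2021) showed that a flat reward near the best arm lowers the long-term regret. On the unit ball, however, their lower-bound requires a horizon exponential in $s=\|\theta_\star\|$. For other arm-sets the transitory term of their upper-bound can itself be exponential in $s$. The more non-linear the problem, the more these early rounds matter.

**Recent Work.** Later papers removed polynomial factors of $S$ (Lee et al., 2024b) and reduced the computational cost (Faury et al., 2022; Zhang et al., 2025). Their general bounds keep an exponential transitory term. The table gives the closest guarantees we know, for $s\ge1$ and in the notation of Section 2.

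| Source | Arm-set | Regret |
|---|---|---|
| Abeille et al. (2021) | any | $\mathrm{poly}(S)\,\tilde O(d\sqrt{T/\kappa_\star}+d^2\kappa_{\mathcal X})$ |
| Lee et al. (2024b) | any | $\tilde O(d\sqrt{T/\kappa_\star}+d^2\kappa)$ |
| **Theorem 1** | symmetric | $\tilde O(d\sqrt{T/\kappa_\star}+d^2)$ |
| Abeille et al. (2021) | ball | $\mathrm{poly}(S)\,\tilde O(d\sqrt{T/\kappa_\star}+d^3)$ |
| **Theorem 3** (in expectation) | ball | $O(d\sqrt{T/(s\kappa_\star)}+d^2/s+d\wedge\log eS)$ |

Theorem 3 of Abeille et al. states $d^2$ for the ball. Its proof goes through their Proposition 2, which gives the $d^3$ shown above.

**Contributions.** We **(1)** remove the exponential transitory term for all symmetric arm-sets, **(2)** prove a lower-bound on the ball that holds at every horizon, and **(3)** match it up to universal constants and a small additive term.

## 2 PRELIMINARIES

**Notations.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\|x\|_H^2=x^\top Hx$. The symbols $\lesssim,\gtrsim,\asymp$ and $O$ hide universal constants only. The symbol $\tilde O$ also hides logarithms of $T$, $S$ and $1/\delta$.

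### 2.1 Setting

At round $t$ the agent sees a compact subset $\mathcal X_t$ of the unit ball of $\mathbb R^d$, which may depend on the past. It plays $x_t\in\mathcal X_t$ and receives $r_t\sim\mathrm{Bernoulli}(\mu(z_t))$, where $z_t=x_t^\top\theta_\star$ and $\mu(z)=1/(1+e^{-z})$. We call a zero reward a *failure*.

The agent knows some $S\ge1$ with $0<s:=\|\theta_\star\|\le S$. We put $\bar s=1\wedge s$. With $z_t^\star=\max_{x\in\mathcal X_t}x^\top\theta_\star$, the regret is
$$R_T=\sum_{t=1}^T\big(\mu(z_t^\star)-\mu(z_t)\big).$$

An arm-set $\mathcal X$ is *symmetric* if $\mathcal X=-\mathcal X$. For a fixed arm-set, let
$$\kappa_\star=\frac1{\dot\mu(z^\star)},\qquad \kappa_{\mathcal X}=\max_{x\in\mathcal X}\frac1{\dot\mu(x^\top\theta_\star)},\qquad \kappa=\max_{x\in\mathcal X,\ \|\theta\|\le S}\frac1{\dot\mu(x^\top\theta)}.$$
On the unit ball or sphere, $\kappa_\star\in[e^s,4e^s]$, and an arm with logit $z$ has gap $\Delta(z):=\mu(s)-\mu(z)$.

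### 2.2 Related Work

**Logistic Bandits.** Filippi et al. (2010) obtained $\tilde O(\kappa d\sqrt T)$, and Faury et al. (2020) moved $\kappa$ to an additive term. Abeille et al. (2021) bounded that term without $\kappa$ in two cases: the ball, and arm-sets with few detrimental arms. Lee et al. (2024a,b) sharpened the dependence on $S$. The localized analysis of Bakhtiari et al. (2026) and the finite-arm bound of Bae and Lee (2026) still involve $\kappa$.

**A Bayesian Perspective.** Dong et al. (2019) and Gouverneur et al. (2024) give $\kappa$-free Bayesian bounds of order $d\sqrt T$ when arms and parameters are well aligned. These bounds do not decrease with $\kappa_\star$. Dong et al. also show that some restriction on the arm-set is needed to avoid $\kappa$.

**Bandits on the Ball.** Rusmevichientong and Tsitsiklis (2010) alternate exploration and commitment for linear rewards, and we keep that outline. Rajaraman et al. (2023) study the burn-in of ridge bandits with unit-variance Gaussian noise. Like them, we combine the directions found so far with a new orthogonal one. Our rates rely on the vanishing variance of Bernoulli rewards, which their model does not have.

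### 2.3 Outline

Section 3 defines two algorithms, Section 4 states the results, and Section 5 gives the intuition. All proofs are in the appendix.

## 3 ALGORITHMS

### 3.1 General Arm-Sets

The first algorithm combines optimism with an online Newton step (Hazan et al., 2007; used for bandits by Jun et al., 2017). Uncertain arms are down-weighted, as in He et al. (2022). Define
$$L_t=d\log(1+S^2t/d),\qquad\beta_t=1+L_t+\log(1/\delta),\qquad\Gamma_t=256\,\beta_t(1+L_t),$$
so that $\Gamma_T=\tilde O(d^2)$.

**Algorithm 1 (NewtonUCB).** Start from $\theta_1=0$ and $H_1=S^{-2}I$. At round $t$:

1. Play $x_t\in\arg\max_{x\in\mathcal X_t}\ x^\top\theta_t+\sqrt{\beta_t}\|x\|_{H_t^{-1}}$.
2. Set $a_t=x_t^\top\theta_t$, $w_t=\sqrt{\beta_t}\|x_t\|_{H_t^{-1}}$, $\eta_t=\frac1{8(1\vee w_t)}$ and $\varepsilon_t=\mu(a_t)-r_t$.
3. Update $H_{t+1}=H_t+\eta_t^2|\varepsilon_t|\,x_tx_t^\top$ and $\theta_{t+1}=\theta_t-\eta_t\varepsilon_tH_{t+1}^{-1}x_t$.

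The update takes $O(d^2)$ operations.

### 3.2 The Unit Ball

The second algorithm measures the length of each phase in failures. To *probe* a unit vector $v$, play $v$ until a failure, then play $-v$ until a failure. If $N^+$ and $N^-$ are the two numbers of successes, return $h(N^+)-h(N^-)$, where $h(m)=\sum_{i=1}^m1/i$. This is inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020; Mendo, 2024).

**Algorithm 2 (FailCount).** Let $K_0=d\wedge\lceil2100\log(eS)\rceil$. For $K=K_0,2K_0,4K_0,\dots$, discard all data and run the following epoch, with $k=d\wedge2K$.

1. *Search.* If $2K\ge d$, let $v_1,\dots,v_k$ be the canonical basis. Otherwise draw a uniformly random orthonormal family $v_1,\dots,v_K$ and probe each vector once, obtaining $y_1,\dots,y_K$. Then for $j=K+1,\dots,2K$:
   - Let $u_j$ be the unit vector along $\sum_{i<j}y_iv_i$.
   - At each round, draw a fresh uniform unit vector $v\perp v_1,\dots,v_{j-1}$ and play $(u_j+v)/\sqrt2$.
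   - At the first failure, set $v_j=v$ and probe it to obtain $y_j$.
2. *Estimation.* Probe each $v_j$ afresh $\lceil2K/k\rceil$ times. With $\bar y_j$ the average outcome, set $\hat\theta=\sum_{j\le k}\bar y_jv_j$.
3. *Commitment.* Play the unit vector $\hat x$ along $\hat\theta$ until it has failed $M$ times, where
$$M=K+\big\lceil K^2(\|\hat\theta\|\wedge\|\hat\theta\|^2)/d^2\big\rceil .$$

The unit vector along $0$ is taken to be $v_1$. Every arm played has norm one.

## 4 MAIN RESULTS

**General Regret Upper-Bound.** Let $\rho_t=2$ if $\mathcal X_t$ is symmetric. Otherwise let $\rho_t=\mu(z^\star_t)/\min_{x\in\mathcal X_t}\mu(x^\top\theta_\star)$.

**Theorem 1.** *With probability at least $1-2\delta$, NewtonUCB satisfies for all $T$*
$$R_T\le3\sqrt{\Gamma_T\sum_{t\le T}\dot\mu(z_t^\star)}+\Big(\Gamma_T\max_{t\le T}\rho_t\Big)\wedge\Big(4\Gamma_T+\sum_{t\le T}\mu(z_t^\star)\mathbf 1\{\mu(z_t)<\mu(z_t^\star)/4\}\Big).$$

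For a fixed symmetric arm-set this is $\tilde O(d\sqrt{T/\kappa_\star}+d^2)$. For varying symmetric sets, $1/\kappa_\star$ is replaced by its time average. No convexity is needed, and the number of arms plays no role.

**Remark.** Theorem 1 has the form of Theorem 1 of Abeille et al. (2021), without its polynomial factors of $S$, and is at least as strong. First, $\rho_t\le\kappa_{\mathcal X}$. Second, every arm counted in the last sum is detrimental in their sense: it has $z_t\le-1$ if $z^\star>0$, and $\dot\mu(z_t)\le\dot\mu(z^\star)/2$ otherwise.

**A Lower-Bound for Every Horizon.** In the rest of this section, $d\ge2$ and the arm-set is the unit ball or the unit sphere. Define
$$\Psi(d,s,T)=\inf_{0\le z<s}\big\{\bar s\,n(z)+T\Delta(z)\big\},\qquad n(z)=\frac{d^2z^2}{s^2(s^2-z^2)}.$$
The first term is the cost of finding an arm with logit $z$. The second is the cost of playing it.

**Theorem 2.** *For every policy, $s>0$ and $T\ge1$, if $\theta_\star$ is uniform on the sphere of radius $s$, then*
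$$\mathbb E R_T\gtrsim\Psi(d,s,T).$$

The policy may know $s$ and $T$, and all the instances involved share the same $\kappa_\star$. Unlike the lower-bound of Abeille et al., this one is not local. An agent given a small neighbourhood of $\theta_\star$ could skip the transitory phase.

**The Three Regimes.**

**Proposition 1.** *Let $s\ge1$, $T_0=d^2/s^4$ and $T_1=d^2\kappa_\star/s$. Then*
$$\Psi\asymp\begin{cases}T&\text{if }T\le T_0,\\[4pt] \dfrac{d^2}{s^3}\cdot\dfrac{\log^2(eT/T_0)}{\log(eT_1/T)}&\text{if }T_0\le T\le T_1,\\[10pt] d\sqrt{T/(s\kappa_\star)}&\text{if }T\ge T_1.\end{cases}$$
*Moreover, for every $T$,*
$$T\wedge\Big(d\sqrt{\frac T{s\kappa_\star}}+\frac{d^2}{s^4}\Big)\ \lesssim\ \Psi\ \lesssim\ d\sqrt{\frac T{s\kappa_\star}}+\frac{d^2}s.\tag{1}$$

Here $s\asymp\log\kappa_\star$. Hence the symmetric case of Theorem 1, capped at $T$, is optimal at every horizon up to logarithms of $T$, $S$ and $\kappa_\star$. In particular its $d^2$ term is necessary.

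**Unit Ball Case.**

**Theorem 3.** *For every $\theta_\star$ with $0<s\le S$ and every $T\ge1$, FailCount satisfies*
$$\mathbb E R_T\lesssim\Psi(d,s,T)+\bar s\,\big(d\wedge\log(eS)\big).$$

Let $s\ge1$. By (1) and $R_T\le T$, the additive term can be dropped whenever $s^4\log(eS)\le d^2$ or $T\ge s\kappa_\star$. In these cases the minimax regret is $\asymp\Psi$.

The long-term rate is smaller than $d\sqrt{T/\kappa_\star}$ by a factor $\sqrt s$. This is consistent with the lower-bound of Abeille et al., whose proof carries a factor $1/s$.

## 5 HIGH LEVEL IDEAS

This section is informal.

### 5.1 Key Arguments behind Theorem 1

An arm far in the left tail has almost no variance, so it barely changes the Hessian of the log-loss. NewtonUCB grows $H_t$ by the prediction error $|\varepsilon_t|$ instead. On a symmetric set, $x$ and $-x$ receive the same bonus, so the chosen arm is predicted to succeed with probability at least $1/2$. Every failure is then a large prediction error, and a determinant argument limits how many such errors occur on uncertain arms.

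### 5.2 Key Arguments behind Theorems 2 and 3

The Fisher information that an arm carries about the direction of $\theta_\star$ is at most of order $s^2/\bar s$ times its gap. Reaching logit $z$ takes information of order $s^2n(z)$, which gives the lower-bound.

To match it, we need squared error $d^2/K$ from $O(K)$ failures. Probing a basis achieves this when $K\gtrsim d$. For smaller $K$, random directions are too weak once $s\gg\sqrt d$. The search lets the failures choose the directions. Once the arms $(u_j+v)/\sqrt2$ rarely fail, a direction $v$ that does fail is unusually correlated with $\theta_\star$, and the directions rejected before it cost no failures.

## 6 CONCLUSION

Symmetry alone removes the exponential transitory cost, and on the ball the single quantity $\Psi$ describes the regret at every horizon. Three limitations remain. Theorems 2 and 3 differ by an additive term whose exact order we have not determined. The constants are large. Finally, we do not show that NewtonUCB attains the bound of Abeille et al. for arm-sets with few detrimental arms.

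## REFERENCES

- Abeille, Faury, Calauzènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS.
- Bae, Lee (2026). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
- Bakhtiari, Ayoub, Robertson, Janz, Szepesvári (2026). Eluder dimension: localise it! arXiv:2601.09825.
- Dasgupta, Gupta (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms.
- DeGroot (1959). Unbiased sequential estimation for binomial populations. Ann. Math. Statist.
- Dong, Ma, Van Roy (2019). On the performance of Thompson sampling on logistic bandits. COLT.
- Faury, Abeille, Calauzènes, Fercoq (2020). Improved optimistic algorithms for logistic bandits. ICML.
- Faury, Abeille, Jun, Calauzènes (2022). Jointly efficient and optimal algorithms for logistic bandits. AISTATS.
- Filippi, Cappé, Garivier, Szepesvári (2010). Parametric bandits: the generalized linear case. NIPS.
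- Gill, Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli.
- Gouverneur, Rodríguez-Gálvez, Oechtering, Skoglund (2024). An information-theoretic analysis of Thompson sampling for logistic bandits. arXiv:2412.02861.
- Hazan, Agarwal, Kale (2007). Logarithmic regret algorithms for online convex optimization. Machine Learning.
- He, Zhou, Zhang, Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
- Jun, Bhargava, Nowak, Willett (2017). Scalable generalized linear bandits: online computation and hashing. NIPS.
- Jupp (2010). A van Trees inequality for estimators on manifolds. J. Multivariate Anal.
- Lee, Yun, Jun (2024a). Improved regret bounds of (multinomial) logistic bandits via regret-to-confidence-set conversion. AISTATS.
- Lee, Yun, Jun (2024b). A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS.
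- Mendo (2024). Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705.
- van Opheusden, Acerbi, Ma (2020). Unbiased and efficient log-likelihood estimation with inverse binomial sampling. arXiv:2001.03985.
- Rajaraman, Han, Jiao, Ramchandran (2023). Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
- Rusmevichientong, Tsitsiklis (2010). Linearly parameterized bandits. Math. Oper. Res.
- Zhang, Xu, Zhao, Sugiyama (2025). Generalized linear bandits: almost optimal regret with one-pass update. NeurIPS.

## ORGANIZATION OF THE APPENDIX

Appendix A collects elementary facts. Appendix B analyzes the two estimators. Appendix C proves Theorems 1 and 3, Appendix D proves Theorem 2, and Appendix E proves Proposition 1.

## A NOTATIONS AND FIRST INEQUALITIES

Let $D(y,z)=\mu(y)\mu(-z)+\mu(-y)\mu(z)$. Writing each expression over $(1+e^y)(1+e^z)$ gives
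$$\mu(y)-\mu(z)=\mu(y)\mu(-z)(1-e^{z-y})=2\sinh\big(\tfrac{y-z}2\big)\sqrt{\dot\mu(y)\dot\mu(z)}=D(y,z)\tanh\big(\tfrac{y-z}2\big).\tag{2}$$

The quantity $D(y,z)$ is a convex combination of $\mu(z)$ and $\mu(-z)$, so it is at least their product $\dot\mu(z)$. It is also at least $\mu(y)\mu(-z)$. Thus
$$D(y,z)\ge\mu(y\vee z)\,\mu(-z)\ge\dot\mu(z).\tag{3}$$

The first identity in (2) gives, for $z\le s$,
$$\tfrac14\,\mu(-z)\big(1\wedge(s-z)\big)\le\Delta(z)\le\mu(-z)\big(1\wedge(s-z)\big).\tag{4}$$

The identity $2v^\top\theta=\|v\|^2+\|\theta\|^2-\|v-\theta\|^2$ and the AM–GM inequality give
$$\|v\|\|\theta\|-v^\top\theta\le\tfrac12\|v-\theta\|^2,\qquad\frac{v^\top\theta}{\|v\|}\ge\sqrt{\|\theta\|^2-\|v-\theta\|^2}\quad\text{if }\|v-\theta\|<\|\theta\|.\tag{5}$$

We use two published facts.

- *Ville's inequality.* A non-negative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
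- *Dasgupta and Gupta (2003, Lemma 2.2).* Let $Q$ be the squared norm of the projection of a unit vector of $\mathbb R^d$ on a uniformly random subspace of dimension $K<d$. For $0<\alpha<1$, we have $\mathbb P(Q\le\alpha K/d)\le\exp(\frac K2(1-\alpha+\log\alpha))$. For $\alpha=1/4$ this is at most $e^{-K/4}$.

## B ESTIMATION GUARANTEES

### B.1 The Confidence Set of NewtonUCB

Let $\mathbb E_t$ denote expectation given everything that precedes $r_t$, and let $D_t=D(a_t,z_t)$. Then $\mathbb E_t|\varepsilon_t|=D_t$. By (2), $\mathbb E_t\varepsilon_t=D_t\tanh\frac{a_t-z_t}2$.

**Lemma 1.** *With probability at least $1-2\delta$, for all $T$,*
$$\|\theta_T-\theta_\star\|^2_{H_T}\le\beta_T\qquad\text{and}\qquad\sum_{t\le T}D_t(1\wedge w_t^2)\le\Gamma_T.$$

*Proof.* Let $V_t=\|\theta_t-\theta_\star\|_{H_t}^2$, $p_t=\eta_t(a_t-z_t)$ and $Y_t=p_t^2|\varepsilon_t|-2p_t\varepsilon_t$. Expanding the update gives
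$$V_{t+1}=V_t+Y_t+\eta_t^2\varepsilon_t^2\|x_t\|^2_{H_{t+1}^{-1}}.$$
Since $\varepsilon_t^2\le|\varepsilon_t|$, the last term is at most
$$1-\frac{\det H_t}{\det H_{t+1}}\le\log\frac{\det H_{t+1}}{\det H_t}.$$
Bounding the determinant by the trace gives $\log(\det H_{T+1}/\det H_1)\le L_T$.

Suppose $V_t\le\beta_t$. Then $|a_t-z_t|\le w_t$, so $|p_t|\le(1\wedge|a_t-z_t|)/8$. As $\tanh(y/2)\ge0.46\,(1\wedge y)$ for $y\ge0$, we get $\tanh(|a_t-z_t|/2)\ge3|p_t|$. Therefore $\mathbb E_tY_t\le-5p_t^2D_t$.

Also $|Y_t|\le\frac{17}8|p_t\varepsilon_t|\le1$, so $\mathbb E_tY_t^2\le5p_t^2D_t$. The inequality $e^y\le1+y+y^2$ for $y\le1$ now gives $\mathbb E_te^{Y_t}\le1$.

By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{t\le T}Y_t\mathbf 1\{V_t\le\beta_t\}\le\log(1/\delta)\quad\text{for all }T.$$
On this event, induction from $V_1\le1$ gives $V_{T+1}\le1+\log(1/\delta)+L_T\le\beta_{T+1}$.

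For the second claim, let $Z_t=|\varepsilon_t|(1\wedge w_t^2)\in[0,1]$. Then $\det H_{t+1}/\det H_t=1+Z_t/(64\beta_t)$. Using $\log(1+y)\ge y/2$ on $[0,1]$, we obtain $\sum_{t\le T}Z_t\le128\beta_TL_T$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_te^{-Z_t}\le e^{-\mathbb E_tZ_t/2}$. By Ville's inequality again, with probability at least $1-\delta$ and for all $T$,
$$\sum_{t\le T}\mathbb E_tZ_t\le2\sum_{t\le T}Z_t+2\log(1/\delta)\le\Gamma_T.\qquad\square$$

### B.2 Probes

The next lemma is classical. We include its short proof.

**Lemma 2.** *A probe of $v$ has mean $v^\top\theta_\star$ and variance at most $4$.*

*Proof.* Let $p=\mu(v^\top\theta_\star)$, so that $\mathbb P(N^+\ge i)=p^i$. Then $\mathbb Eh(N^+)=\sum_{i\geq1}p^i/i=-\log(1-p)$, and
$$\mathbb Eh(N^+)^2=\sum_{i\ge1}p^i\Big(\frac{2h(i-1)}i+\frac1{i^2}\Big)=\log^2(1-p)+\sum_{i\ge1}\frac{p^i}{i^2}.$$
The variance of $h(N^+)$ is therefore at most $\pi^2/6$. The same formulas hold for the independent variable $N^-$, with $1-p$ in place of $p$. $\square$

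### B.3 The Search

**Lemma 3.** *Let $2\le m\le d$ and $a,b>0$. Let $\xi$ have density proportional to $(1-\xi^2)^{(m-3)/2}\mu(b\xi-a)$ on $(-1,1)$. Then*
$$\mathbb P(|\xi|\ge\tau)\ge\frac12,\qquad\text{where }\tau=\frac b{8d}\wedge\frac a{3b}\wedge\frac16.$$

*Proof.* On $[-\tau,3\tau]$ we have $a-b\xi\ge0$ and $|\xi|\le1/2$. On this interval the derivative of the log-density is
$$b\,\mu(a-b\xi)-\frac{(m-3)\xi}{1-\xi^2}\ \ge\ \frac b2-4d\tau\ \ge\ 0.$$
So $[\tau,3\tau]$ has at least as much mass as $[-\tau,\tau]$. $\square$

**Lemma 4.** *Consider an epoch with budget $K$. Let $P$ be the squared norm of the projection of $\theta_\star$ on $\mathrm{span}(v_1,\dots,v_k)$, and let $c_1=1/51200$. There is an event $G$, determined by the search, with $\mathbb P(G^c)\le\frac1{100}\wedge\frac{65d}{s^2}$, on which*
$$P\ge\frac{s^2k}{8d}\qquad\text{and}\qquad P\ge c_1\frac{Ks^2}{d^2}(s^2-P).$$

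*Proof.* If $2K\ge d$, then $P=s^2$ and we take $G$ to be the sure event. Otherwise $K\ge2100\log(eS)$, so $e^{-K/4}+e^{-K/8}\le1/(200S^2)$. Define
$$P_j=\sum_{i\le j}(v_i^\top\theta_\star)^2,\qquad q_j=\frac{P_j}{s^2-P_j},\qquad N_j=\sum_{i\le j}(y_i-v_i^\top\theta_\star)^2.$$
Almost surely $0<P_j<s^2$ for $1\le j\le2K<d$. All three sequences are non-decreasing.

*Random directions.* By the Dasgupta–Gupta bound, $G_1=\{P_K\ge s^2K/(4d)\}$ fails with probability at most $e^{-K/4}$. On $G_1$ the first claim holds, and $q_K\ge K/(4d)$. If $s^2\le12800\,d$, this also gives the second claim, and we take $G=G_1$.

Assume from now on that $s^2>12800\,d$. Lemma 2 gives $\mathbb EN_{2K}\le8K$. So $G_2=\{N_{2K}\le s^2K/(8d)\}$ fails with probability at most $64d/s^2\le1/200$.

*One step.* Fix $j>K$, condition on the earlier steps, and suppose $N_{j-1}\le P_{j-1}/2$. Apply (5) to $\sum_{i<j}y_iv_i$ and to the projection of $\theta_\star$ on $\mathrm{span}(v_1,\dots,v_{j-1})$. This gives $u_j^\top\theta_\star\ge\sqrt{P_{j-1}/2}$.

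Let $\sigma^2=s^2-P_{j-1}$ and $\xi=-v_j^\top\theta_\star/\sigma$. The vector $v_j$ has the law of a uniform candidate conditioned on failure. Hence $\xi$ is as in Lemma 3, with
$$m=d-j+1,\qquad a=u_j^\top\theta_\star/\sqrt2,\qquad b=\sigma/\sqrt2.$$
With conditional probability at least $1/2$,
$$\xi^2\ge\frac{\sigma^2}{128d^2}\wedge\frac{q_{j-1}}{18}\wedge\frac1{36}.$$
Now $1+q_{j-1}=s^2/\sigma^2$ and $1+q_j=(1+q_{j-1})/(1-\xi^2)$. In that case, therefore,
$$q_j-q_{j-1}\ \ge\ (1+q_{j-1})\xi^2\ \ge\ \frac1{128}\Big(\frac{s^2}{d^2}\wedge q_{j-1}\Big).\tag{6}$$

*All steps.* Call step $j>K$ *good* if (6) holds or $N_{j-1}>P_{j-1}/2$. Each of the $K$ steps is good with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, the event $G_3$ that at least $K/4$ steps are good fails with probability at most $e^{-K/8}$.

Take $G=G_1\cap G_2\cap G_3$, which has the stated probability. On $G$ we have $N_{j-1}\le P_K/2\le P_{j-1}/2$, so every good step satisfies (6).

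A good step with $q_{j-1}<s^2/d^2$ multiplies $q$ by at least $129/128\geq e^{1/129}$. Since $q_K\ge1/d$, there are at most $258\log S+1\le K/8$ such steps. At least $K/8$ good steps remain, and each adds at least $s^2/(128d^2)$. Hence $q_{2K}\ge Ks^2/(1024d^2)$, which gives the second claim. $\square$

Write $\hat\theta=\bar\theta+\nu$, where $\bar\theta$ is the projection in Lemma 4. By Lemma 2, given the search, the coordinates of $\nu$ along $v_1,\dots,v_k$ are independent and centered, with variance at most $4\wedge(2k/K)$. Therefore, given the search,
$$\mathbb E\|\nu\|^2\le2k^2/K,\qquad\mathrm{Var}(\nu^\top\theta_\star)\le4P.\tag{7}$$

**Lemma 5.** *There is a universal $C_1$ such that $\mathcal E:=\|\hat\theta-\theta_\star\|$ satisfies $\mathbb E\,\mathcal E^2\le C_1d^2/K$.*

*Proof.* We have $\mathcal E^2=s^2-P+\|\nu\|^2$, and (7) bounds the last term. If $2K\ge d$, then $s^2-P=0$. Otherwise, $s^2-P\le d^2/(c_1K)$ on $G$, while $s^2\,\mathbb P(G^c)\le65d\le65d^2/K$. $\square$

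## C REGRET UPPER-BOUNDS

### C.1 Proof of Theorem 1

Work on the event of Lemma 1. Optimism gives $z_t^\star\le a_t+w_t\le z_t+2w_t$.

*Rounds with $w_t\le1$.* By (2) and (3),
$$\mu(z_t^\star)-\mu(z_t)\le2\sinh(w_t)\sqrt{\dot\mu(z_t^\star)\dot\mu(z_t)}\le3\sqrt{\dot\mu(z_t^\star)}\sqrt{D_tw_t^2}.$$
By the Cauchy–Schwarz inequality and Lemma 1, these rounds contribute at most the first term of the theorem.

*Rounds with $w_t>1$.* By Lemma 1, the sum of $D_t$ over these rounds is at most $\Gamma_T$. By (2) and (3),
$$\mu(z_t^\star)-\mu(z_t)\le\mu(z_t^\star)\mu(-z_t)\le\frac{\mu(z_t^\star)}{\mu(a_t\vee z_t)}\,D_t.$$
If $\mathcal X_t$ is symmetric, then $a_t\ge0$, because otherwise $-x_t$ would have a larger index than $x_t$. The ratio is thus at most $\rho_t$, whether or not $\mathcal X_t$ is symmetric. This gives the first branch of the minimum.

For the second branch, the ratio is at most $4$ when $\mu(z_t)\ge\mu(z^\star_t)/4$. Any other round costs at most $\mu(z_t^\star)$. $\square$

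### C.2 Proof of Theorem 3

Let the algorithm run forever. Every arm fails with probability at least $\mu(-s)$, so each epoch ends almost surely. The epochs are independent.

**Lemma 6.** *The expected regret of a complete epoch with budget $K$ is $\lesssim\bar sK$.*

*Proof.* By (4), the regret of a round is at most $2\bar s$ times its failure probability. Search and estimation involve at most $5K+8K$ failures, so their expected regret is at most $26\bar sK$.

Let $\zeta=\hat x^\top\theta_\star$. Given $\hat\theta$, the commitment lasts $M/\mu(-\zeta)$ rounds on average. By (4), its expected regret is at most
$$M\big(1\wedge(s-\zeta)\big)\le2\bar s(K+1)+\frac{K^2}{d^2}\big(\|\hat\theta\|\wedge\|\hat\theta\|^2\big)(s-\zeta).$$

By (5), $\|\hat\theta\|(s-\zeta)\le\mathcal E^2/2$. We also have $\|\hat\theta\|^2(s-\zeta)\le8s\mathcal E^2$. Indeed, this follows from the previous inequality if $\|\hat\theta\|\le2s$, and from $\|\hat\theta\|\le2\mathcal E$ and $s-\zeta\le2s$ otherwise.

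The last term of the display is thus at most $8\bar sK^2\mathcal E^2/d^2$. Lemma 5 concludes the proof. $\square$

**Lemma 7.** *There is a universal $C_2$ with the following property. If $\bar s/2\le z<s$ and $K\ge C_2\big(n(z)+T\Delta(z)/\bar s\big)$, then the epoch lasts more than $T$ rounds with probability at least $3/4$.*

*Proof.* We take $C_2$ large compared with $C_1$ and $1/c_1$. Let $g=1\wedge(s-z)$. We first show that, with probability at least $0.9$,
$$\zeta\ge z\qquad\text{and}\qquad M\ge K\bar s/(2g).\tag{8}$$
By Lemma 5, the event $F=\{\mathcal E^2\le10C_1d^2/K\}$ has probability at least $0.9$.

*Case 1: $z\ge s/2$.* Here
$$K\ge\frac{C_2d^2}{4(s^2-z^2)}\ge\frac{C_2d^2}{8s(s-z)}.$$
On $F$ we get $\mathcal E^2\le(s^2-z^2)/4$, so $\zeta\ge z$ by (5). We also get $\|\hat\theta\|\ge s/2$, and hence
$$M\ge\frac{K^2s\bar s}{4d^2}\ge\frac{K\bar s}{s-z}.$$
Together with $M\ge K$, this proves (8).

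In the two remaining cases $z<s/2$. This forces $s>1$, $z\ge1/2$ and $g\ge1/2$. The second half of (8) then follows from $M\ge K$.

*Case 2: $z<s/2$ and $K\ge40C_1d^2/s^2$.* On $F$ we have $\mathcal E\le s/2$, so $\zeta\ge s\sqrt3/2\ge z$ by (5).

*Case 3: $z<s/2$ and $K<40C_1d^2/s^2$.* Let $\omega=s^2\sqrt K/d$. Since $n(z)\ge d^2z^2/s^4$, we have $\omega\ge\sqrt{C_2}\,z\ge\sqrt{C_2}/2$. On $G$, Lemma 4 gives
$$P\ge\frac{c_1\omega^2}{1+c_1Ks^2/d^2}\ge c_2\omega^2\ge400,\qquad c_2:=\frac{c_1}{1+40c_1C_1}.$$
Condition on a search for which $G$ holds. By (7) and the inequalities of Chebyshev and Markov, each of the following holds with probability at least $24/25$:
$$\nu^\top\theta_\star\ge-P/2,\qquad\|\nu\|\le\sqrt{50}\,k/\sqrt K.$$
Since $k\le8dP/s^2$, the second implies $\|\nu\|\le57P/\omega$. When both hold,
$$\zeta=\frac{P+\nu^\top\theta_\star}{\|\bar\theta+\nu\|}\ge\frac{P/2}{\sqrt P+57P/\omega}\ge\frac{\omega}{2(c_2^{-1/2}+57)}\ge z.$$
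The total probability is at least $1-0.01-0.08$, which proves (8).

Finally, condition on an estimate satisfying (8). By (4), the expected number of failures in $T$ plays of $\hat x$ is at most
$$T\mu(-z)\le\frac{4T\Delta(z)}g\le\frac{4K\bar s}{C_2g}\le\frac{8M}{C_2}\le\frac M{10}.$$
By Markov's inequality, fewer than $M$ failures occur with probability at least $0.9$. As $0.9^2>3/4$, the lemma follows. $\square$

*End of the proof.* Fix $z\in[0,s)$. If $z<\bar s/2$, then (4) gives $\Delta(z)\ge\bar s/22$, so $R_T\le2\bar sT\le44\,T\Delta(z)$.

Otherwise, let $K_i=2^iK_0$ and let $i_0$ be the first index at which Lemma 7 applies. For $i>i_0$, epoch $i$ starts by time $T$ with probability at most $4^{-(i-i_0)}$. That event depends only on the earlier epochs. By Lemma 6,
$$\mathbb ER_T\lesssim\bar s\sum_{i\le i_0}K_i+\bar s\sum_{i>i_0}4^{-(i-i_0)}K_i\lesssim\bar sK_{i_0}\lesssim\bar sK_0+\bar s\,n(z)+T\Delta(z).$$
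The algorithm does not depend on $z$, so we may take the infimum over $z$. $\square$

## D REGRET LOWER-BOUND

We prove Theorem 2 by a van Trees argument on the sphere, in the spirit of Gill and Levit (1995) and Jupp (2010).

By conditioning on its random seed, we may assume that the policy is deterministic. Let $\theta_\star=su$ with $u$ uniform on the unit sphere, and let $R=\mathbb ER_T$. Let $p_u(r)>0$ be the probability of the reward sequence $r\in\{0,1\}^T$. The symbol $\nabla$ denotes the gradient in $u$ along the sphere.

**Step 1: information costs regret.** The score is
$$\nabla\log p_u=s\sum_{t\le T}\big(r_t-\mu(z_t)\big)\big(x_t-(x_t^\top u)u\big).$$
Given $u$, its summands are martingale differences. For $|z|\le s$, (4) gives
$$\dot\mu(z)\Big(1-\frac{z^2}{s^2}\Big)\le\mu(-z)\Big(1\wedge\frac{2(s-z)}s\Big)\le\frac{8\Delta(z)}{\bar s}.$$
Consequently,
$$J:=\mathbb E\|\nabla\log p_u\|^2\le s^2\,\mathbb E\sum_{t\le T}\dot\mu(z_t)\Big(1-\frac{z_t^2}{s^2}\Big)\le\frac{8s^2R}{\bar s}.\tag{9}$$

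**Step 2: alignment requires information.** Let $\bar x_t$ be a unit vector of which $x_t$ is a multiple. Put $c_t=\bar x_t^\top u$ and $q=\max_{t\le T}\mathbb Ec_t^2$, and fix a round $t$ attaining the maximum. We have $q<1$, because $\bar x_t$ takes finitely many values.

For fixed $r$, the function $f(u)=(\bar x_t^\top u)^2-1/d$ is a spherical harmonic of degree two. Its Laplacian is $-2df$, and $\|\nabla f\|^2=4c_t^2(1-c_t^2)$. Green's identity gives
$$2d\int f\,p_u(r)\,du=\int\langle\nabla f,\nabla p_u(r)\rangle\,du.$$
Sum over $r$, then apply the Cauchy–Schwarz and Jensen inequalities:
$$dq-1\le\sqrt{\mathbb E[c_t^2(1-c_t^2)]\,J}\le\sqrt{q(1-q)J}.$$
Set $o=q/(1-q)$ and divide by $1-q$:
$$(d-1)o-1\le\sqrt{oJ}\le\frac{(d-1)o}2+\frac J{2(d-1)}.$$
Since $d\geq 2$, it follows that
$$o\le\frac4d+\frac{4J}{d^2}.\tag{10}$$

**Step 3: conclusion.** Let $z=s\sqrt q$, so that $n(z)=d^2o/s^2$. The function $\Delta$ is decreasing, and it is convex on $[0,s]$. So at every round
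$$\mathbb E\Delta(z_t)\ge\mathbb E\Delta(s|c_t|)\ge\Delta(s\,\mathbb E|c_t|)\ge\Delta(z),$$
and therefore $R\ge T\Delta(z)$. With (9) and (10),
$$\Psi\le\bar s\,n(z)+T\Delta(z)\le33R+4\bar sd/s^2.$$
If $R\ge\bar sd/s^2$, this gives $\Psi\le37R$.

Suppose instead that $R<\bar sd/s^2$. Then $J\le8d$, so $o\le36/d$. This gives $q\le18/19$ and $z^2\le36s^2/d$.

By symmetry of the prior, the first round costs $\mu(s)-1/2\ge\bar s/5$. Hence $\bar s/5\le R<\bar sd/s^2$, that is, $s^2<5d$. We conclude that $z\le14$ and $s-z\ge s/38$.

By (4), $\Delta(z)\gtrsim\bar s$, so $R\gtrsim\bar sT\ge T\Delta(0)\ge\Psi$. $\square$

## E PROOF OF PROPOSITION 1

Let $s\ge1$ and $0\le z<s$, and write $\gamma=s-z$. By the definition of $n$ and by (4),
$$n(z)\asymp\frac{d^2z^2}{s^3\gamma},\qquad\Delta(z)\asymp e^{-z}(1\wedge\gamma)\asymp\frac{e^\gamma(1\wedge\gamma)}{\kappa_\star}.$$

**The bounds (1).** If $z<1/2$, then $T\Delta(z)\gtrsim T$. If $z\ge1/2$, then $n(z)\gtrsim T_0$. In that case also $s/z\le1+2\gamma$, so
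$$n(z)\Delta(z)\gtrsim\frac{d^2}{s\kappa_\star}\cdot\frac{e^\gamma}{(1+2\gamma)^2(1\vee\gamma)}\gtrsim\frac{d^2}{s\kappa_\star}.$$
The AM–GM inequality now gives the left side of (1).

For $T\ge T_1$, the choice $\gamma=\sqrt{T_1/T}$ gives $\Psi\lesssim d\sqrt{T/(s\kappa_\star)}$. At $T=T_1$ this bound equals $d^2/s$. Since $\Psi$ is non-decreasing in $T$, the right side of (1) follows. Together with $\Psi\le T$, these bounds settle the first and third regimes.

**The middle regime.** Let $A=\log(eT/T_0)$ and $B=\log(eT_1/T)$. Both are at least $1$, and $A+B=2+\log(s^3\kappa_\star)\in[s,5s]$.

*If $A\le s/2$,* then $B\asymp s$ and the claimed order is $T_0A^2$. The choice $z=A$ attains it. Conversely:

- if $z\ge A/2$, then $n(z)\gtrsim T_0A^2$;
- if $z<A/2$, then $T\Delta(z)\gtrsim T_0e^{A/2}\gtrsim T_0A^2$.

*If $A>s/2$,* then $A\asymp s$ and the claimed order is $d^2/(sB)$. The choice $\gamma=B/5$ attains it, because then $T\Delta(z)\lesssim(d^2/s)e^{-4B/5}$. Conversely:

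- if $z<s/4$, then $T\Delta(z)\gtrsim T_0e^{s/4}\gtrsim d^2/s$;
- if $\gamma>B$, then $T\Delta(z)\gtrsim Te^B/\kappa_\star\asymp d^2/s$;
- otherwise, $n(z)\gtrsim d^2/(sB)$. $\square$
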